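# Sharp Tolerance of Stochastic Lie-Bracket Optimization to Static Measurement Errors on Tori

Claude

*Autonomous unpublished manuscript*

**Abstract**—The stochastic Lie-bracket algorithm of Abdelgalil, Krstic, and Poveda approaches a Gibbs measure as its dither period $\varepsilon$ tends to zero. We determine how accurately the objective must be measured for this guarantee to survive. The error is a smooth function of the state alone, and only its supremum norm is constrained. We fix the temperature and a nonconstant smooth objective on the flat torus with its coordinate frame. In every dimension $n\ge2$, the guarantee survives if and only if the error bound is $o(\varepsilon^{1/2})$. On the circle, the threshold is $\varepsilon^{1/4}$, up to a power of $\log(1/\varepsilon)$. For objectives with values in $(0,\pi/2)$, an error of order $\varepsilon^{1/2}$, or $\varepsilon^{1/4}$ on the circle, can concentrate every invariant measure near any prescribed point. The errors that we construct are thin walls that act as ratchets where the dither reverses direction.

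**Index Terms**—Zeroth-order optimization, extremum seeking, measurement errors, lower bounds.

## I. INTRODUCTION

Optimizers that work from function values rarely receive exact ones. Miscalibration, numerical simulation, and finite samples all replace an objective $\phi$ by $\phi+e$, where $e$ is a fixed function of the state that is small but possibly very irregular. This model is standard in approximately convex optimization [4], [5] and in the analysis of Langevin methods for empirical risks [6]. Gibbs measures suit it well: if $|e|\le\eta$, the normalized density $\exp(-2\kappa\phi)$ changes by a factor of at most $\exp(4\kappa\eta)$. One may therefore hope that a derivative-free method which targets a Gibbs measure is equally robust.

The stochastic Lie-bracket approximation (SLBA) of [1] is such a method. It drives bounded Lie-bracket extremum seeking [2], [3] with a smoothed Wiener process of period $\varepsilon$. For each smooth objective, its long-time law approaches the Gibbs measure as $\varepsilon\to0$ [1, Thm. 3]. Robustness of deterministic Lie-bracket schemes to disturbance signals is studied in [7], [8]. Since the dither has amplitude $\varepsilon^{-1/2}$, a disturbance of size $\varepsilon^{1/2}$ that is synchronized with it can alter the averaged dynamics. A static error has no access to the random dither, so this argument does not apply to it. Nonsmooth objectives are treated in [9], [10], and in [11] for a sampler with additive noise. These are convergence results under Lipschitz or Sobolev hypotheses. We know of no earlier sharp bound for static errors of arbitrary roughness.

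In this paper we obtain such bounds on the flat torus $\mathbb T^n$, with its coordinate frame and a nonconstant objective. For $n\ge2$, errors of size $\eta$ are tolerated exactly when $\eta=o(\varepsilon^{1/2})$. A static error is thus as harmful, in order of magnitude, as an adversary who observes the dither. For $n=1$ the exponent is $1/4$, and our two bounds differ by a power of a logarithm. When $\sin2\phi$ has no zeros, errors of these sizes can also steer the algorithm to any point, including a global maximizer.

The lower bounds use walls that hold the state while its normal velocity is small. An asymmetric pattern of walls turns these delays into a drift. On the circle this happens twice per period. In higher dimension, walls of many slopes make it happen throughout a fixed fraction of the period. Rectification by an asymmetric profile is the ratchet principle [12], [13]. The upper bound on the circle combines perturbed test functions [14], the smoothing obtained by averaging along a curve [15], and an elementary form of Young's estimate [16].

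## II. NOTATION AND PRELIMINARIES

We write $\mathbb T^n=(\mathbb R/2\pi\mathbb Z)^n$, with coordinates $x^i$, and $\mathcal M$ for a compact connected manifold without boundary, as in [1]. The bounded-Lipschitz distance between probability measures is $d_{\rm BL}$, and $\nu(u)=\int u\,d\nu$. The inverse temperature $\kappa>0$ and the objective $\phi\in C^\infty(\mathcal M)$ are fixed, and constants may depend on them.

We use Hoeffding's inequality [17] in the following form. The average of $N$ independent variables, each confined to an interval of length one, differs from its mean by more than $\varrho$ with probability at most $2\exp(-2N\varrho^2)$.

## III. PROBLEM FORMULATION AND THE PERTURBED ALGORITHM

Let $A=1+\sqrt{2\pi^2\kappa+1}>2$, and define the plane curve
$$U(s)=\Big(s+\frac{A}{2\pi}\sin2\pi s,\ \ s+\frac A\pi\sin^2\pi s\Big).$$
In each period the algorithm draws fresh independent standard Gaussian vectors $\xi_i=(\xi_i^1,\xi_i^2)$, one for each field of a spanning frame $f_1,\dots,f_r$. Put
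$$c_i(p)=\begin{cases}(\xi_i^1\cos p,\,-\xi_i^2\sin p),&\xi_i^1\xi_i^2\ge0,\\(-\xi_i^2\sin p,\,\xi_i^1\cos p),&\xi_i^1\xi_i^2<0,\end{cases}$$
and
$$V_i(p,s)=c_i(p)\cdot U'(s),\qquad B_i(s)=c_i(p)\cdot U(s),\qquad \ell=\sqrt{\varepsilon/\kappa}.$$
With measurements $\phi+e$, one period of the SLBA algorithm is
$$\frac{dx}{ds}=\varepsilon\bar f_0(x)+\ell\sum_iV_i\big(\phi(x)+e(x),s\big)f_i(x),\qquad s\in[0,1],\tag{1}$$
where $\bar f_0=-\frac1{2\kappa}\sum_i\nabla_{f_i}f_i$ in the metric induced by the frame. On $\mathbb T^n$ we always take $f_i=\partial_i$, so that $\bar f_0=0$.

Let $P_{\varepsilon,e}$ be the transition kernel from $x(0)$ to $x(1)$. For smooth $e$ it has an invariant probability measure [1, Prop. 2]. For $e=0$, the limiting generator and its invariant probability measure are [1, Thm. 2]
$$\mathcal Lu=\tfrac1{2\kappa}\Delta u-\langle\operatorname{grad}\phi,\operatorname{grad}u\rangle,\qquad\mu_\kappa\propto\exp(-2\kappa\phi)\,\mathrm{vol}.$$

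We say that an error level $\eta(\varepsilon)$ is *tolerated* if, for each $\delta>0$, there are $T,\varepsilon^*>0$ such that
$$\sup_x d_{\rm BL}\big(P^k_{\varepsilon,e}(x,\cdot),\mu_\kappa\big)\le\delta$$
for all $\varepsilon\le\varepsilon^*$, all $k\ge T/\varepsilon$, and all smooth $e$ with $\|e\|_\infty\le\eta(\varepsilon)$. Every invariant measure is then also within $\delta$ of $\mu_\kappa$. In this language, [1, Thm. 3] states that $\eta=0$ is tolerated. Our goal is to find the largest tolerated level.

The next lemma collects the properties of the dither that we need. We omit the index $i$.

**Lemma 1:** The following hold.

(a) If $c\ne0$, the $1$-periodic function $V(p,\cdot)$ has two zeros per period. Its modulus is comparable to $|c|$ times the distance to its zero set.

(b) At a zero, $b:=\partial_pV$ and $g:=-\partial_sV$ satisfy $bg=-|\xi^1\xi^2|\det(U',U'')$. This is negative if $\xi^1\xi^2\ne0$.

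(c) $B(1)$ is standard Gaussian, $|B(1)|\le\sqrt2|c|$, and $\mathbb E\int_0^1B\,\partial_pV\,ds=-\kappa$.

(d) If $\sin2p\neq0$, then $c$ has a density bounded by $1/|\sin 2p|$. Moreover, the values of $B$ at the two zeros in $(0,1)$ are almost surely rationally independent. $\square$

## IV. ERRORS THAT ARE TOLERATED

Both positive results follow from a criterion involving a single period.

**Lemma 2:** Suppose that for each smooth $u$ there are bounded measurable functions $u_{\varepsilon,e}$ with
$$\|u_{\varepsilon,e}-u\|_\infty+\|\varepsilon^{-1}(P_{\varepsilon,e}-I)u_{\varepsilon,e}-\mathcal Lu\|_\infty\to0,$$
uniformly over smooth $e$ with $\|e\|_\infty\le\eta(\varepsilon)$. Then $\eta$ is tolerated. $\square$

Taking $u_{\varepsilon,e}=u$ gives a baseline.

**Proposition 1:** For every $\mathcal M$ and every spanning frame, any level $\eta=o(\varepsilon^{1/2})$ is tolerated. $\square$

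The proof uses only the size of the error, so it also covers an adversary who observes the state and the current dither. On the circle, static errors may be much larger.

**Theorem 1:** There is an absolute constant $k_0$ such that, on $\mathbb T^1$, the level $\eta=\varepsilon^{1/4}(\log\frac1\varepsilon)^{-k_0}$ is tolerated for every $\kappa>0$ and every smooth $\phi$. $\square$

## V. ERRORS THAT REDIRECT THE ALGORITHM

We first describe one reversal of the motion among thin walls. For $d\in\{\frac13,-\frac13\}$, *pattern $d$* has walls of height $1$ at $\mathbb Z$ and walls of height $\frac12$ at $\mathbb Z+d$. For $H>0$, let
$$T_{H,d}(q)=\min\big(\{q\}\cup\{z:\ z\text{ is a wall of height }h\text{ and }z\ge q-Hh^2\}\big).$$
Given $b,g$ with $bg<0$, put $H=b^2/(2|g|)$ and define
$$T(q)=\begin{cases}T_{H,d}(q),&g>0,\\-T_{H,-d}(-q),&g<0,\end{cases}\qquad M(b,g,d)=\int_0^1(T(q)-q)\,dq.\tag{2}$$
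The map $T$ is nondecreasing and commutes with integer translations. The displacement $T(q)-q$ has modulus at most $H$ and ranges over an interval of length at most one. If $H$ changes by at most $\varrho$, the new value of $T(q)$ lies between the old values $T(q-\varrho)$ and $T(q+\varrho)$.

Without walls, the equation $z'=-g\sigma$ conserves the apex $q=z+g\sigma^2/2$ of its parabola. Thin walls move the apex by $T$.

**Lemma 3:** Let $(b,g)$ range over a compact subset of $\{bg<0\}$, and let $S>\max|b/g|$ and $\varrho>0$. There is $\varrho'>0$ with the following property. Let $z\in C^1[-S,S]$ and $E:[-S,S]\to[0,1]$ satisfy $|z'+g\sigma-bE|\le\varrho'$, and suppose that:

1. $E\ge h$ whenever $z$ lies on a wall of height $h$;
2. outside a set of times of measure $\varrho'$, $E$ is at most the height of the wall within distance $\varrho'$ of $z$, and is zero if there is no such wall.

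Then $q(\sigma)=z(\sigma)+g\sigma^2/2$ satisfies
$$T(q(-S)-\varrho)-\varrho\le q(S)\le T(q(-S)+\varrho)+\varrho.\qquad\square$$

The samples $\xi$ and $-\xi$ are equally likely and produce opposite pairs $(b,g)$. Their mean displacements do not cancel.

**Lemma 4:** We have $M(b,g,d)+M(-b,-g,d)=\operatorname{sgn}(d)\,\Gamma(H)$, where $\Gamma$ is continuous, $0\le\Gamma\le1$, and $\Gamma(\frac12)=\frac1{128}$. $\square$

Set $\alpha_1=\frac14$, and $\alpha_n=\frac12$ for $n\ge2$. The next result uses this asymmetry to create a drift toward the origin.

**Proposition 2:** Let $Q\subset\mathbb T^n$ be a compact set on which $\sin2\phi\ne0$, and let $C_0>0$. There is $\gamma>0$ such that, for each $C\ge C_0$, there are smooth errors $0\le e_\varepsilon\le C\varepsilon^{\alpha_n}$ with the following property. If $u$ is smooth, its gradient vanishes off $Q$, and $\partial_iu\,\sin x^i\ge0$ for all $i$, then, uniformly on $\mathbb T^n$,
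$$\varepsilon^{-1}(P_{\varepsilon,e_\varepsilon}-I)u\le\mathcal Lu-\gamma C\sum_i|\partial_iu|+o(1).\qquad\square\tag{3}$$

Our two lower bounds follow.

**Theorem 2:** Let $\phi\in C^\infty(\mathbb T^n)$ be nonconstant. Every tolerated level is $o(\varepsilon^{\alpha_n})$. In particular, for $n\ge2$, a level is tolerated if and only if it is $o(\varepsilon^{1/2})$. $\square$

**Theorem 3:** Suppose that $\sin2\phi$ has no zeros on $\mathbb T^n$. For every $x^\circ\in\mathbb T^n$ and $\delta>0$, there is $C$ with the following property. For all small $\varepsilon$, there is a smooth error $0\le e\le C\varepsilon^{\alpha_n}$ such that every invariant probability measure of $P_{\varepsilon,e}$ gives mass at least $1-\delta$ to the $\delta$-ball about $x^\circ$. $\square$

**Remark 1:** Each $\phi+e_\varepsilon$ is itself a smooth objective, and its Gibbs measure tends to $\mu_\kappa$. Hence the threshold $\varepsilon^*$ of [1, Thm. 3] is not uniform on any supremum-norm ball about a nonconstant $\phi$. $\square$

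## VI. PROOFS

**Proof of Lemma 1:** We have $U'=(1,1)+A(\cos2\pi s,\sin2\pi s)$. Thus $V/|c|$ is a sinusoid of amplitude $A$ whose mean has modulus at most $\sqrt2<A$. This gives (a).

Direct computation gives
$$\det(c,\partial_pc)=-|\xi^1\xi^2|,\qquad\det(U',U'')=2\pi A(A+\cos2\pi s+\sin2\pi s)>0.$$
The product of these determinants is $V\,\partial_s\partial_pV-\partial_sV\,\partial_pV$, which gives (b).

The first two claims of (c) follow from $U(1)=(1,1)$. Since $\frac12\int_0^1\det(U,U')\,ds=(A^2-2A)/(4\pi)=\pi\kappa/2$,
$$\int_0^1B\,\partial_pV\,ds=\tfrac12B(1)\,\partial_pB(1)-\tfrac{\pi\kappa}2|\xi^1\xi^2|.$$
The first term has mean zero, and $\mathbb E|\xi^1\xi^2|=2/\pi$.

The density bound in (d) is immediate. The zeros $s_1,s_2$ are analytic in $c$ off the line $c\cdot U'(0)=0$. Suppose that $k_1B(s_1)+k_2B(s_2)$, with integers $(k_1,k_2)\ne0$, vanishes on a set of positive measure. Then it vanishes on an open set, and so does its gradient $k_1U(s_1)+k_2U(s_2)$.

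As $c$ rotates counterclockwise, both zeros increase at a positive rate, and $U'(s_1)$ and $U'(s_2)$ point in opposite directions. Differentiating the gradient along this rotation therefore gives $k_1k_2>0$. This is impossible, because the second component of $U$ is positive on $(0,1]$. $\blacksquare$

**Proof of Lemma 2:** Let $\mathcal Lu=-\lambda u$ with $\lambda>0$, so that $\mu_\kappa(u)=0$. Then $P_{\varepsilon,e}u_{\varepsilon,e}=(1-\lambda\varepsilon)u_{\varepsilon,e}+o(\varepsilon)$. Iterating gives
$$\|P_{\varepsilon,e}^ku\|_\infty\le\exp(-\lambda k\varepsilon)\|u\|_\infty+o(1),$$
uniformly in $k$ and $e$. The operator $\mathcal L$ is elliptic and self-adjoint in $L^2(\mu_\kappa)$, so these eigenfunctions and the constants span a dense subspace of $C(\mathcal M)$. The bounded-Lipschitz unit ball is compact in $C(\mathcal M)$. It therefore has a finite $\delta/4$-net in this subspace, and the claim follows. $\blacksquare$

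**Proof of Proposition 1:** For $e=0$, expand $u(x(1))$ in iterated integrals of the inputs. The linear terms in $\xi$ have mean zero, as do the quadratic terms involving two different $\xi_i$. By the area computation in Lemma 1, the remaining terms of order $\varepsilon$ give the generator of [1, Thm. 2]. Hence $(P_{\varepsilon,0}-I)u=\varepsilon\mathcal Lu+O(\varepsilon^{3/2})$.

By Gronwall's inequality, an error of size $\eta$ moves $x(1)$ by at most $K\eta\ell|\xi|\exp(K\ell|\xi|)$. Its mean is $o(\varepsilon)$, so Lemma 2 applies. $\blacksquare$

**Proof of Theorem 1:** Put $\Lambda=\log(1/\varepsilon)$ and $a=\eta(\varepsilon)$, so that $a^2\le\ell\le a$ for small $\varepsilon$. In this proof, $\lesssim$ and $\tilde O$ hide constants independent of $e$, and absolute powers of $\Lambda$ independent of $k_0$. We discard the event $|\xi|>\Lambda$, which contributes $O(\varepsilon^{10})$ to every expectation below.

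*Step 1: Expansion.* Use the coordinate $y=x/\ell$, and regard $e$ as a function of $y$. For the initial point $y(0)=z$, set
$$p=\phi(\ell z),\quad v=V(p,\cdot),\quad w=\partial_pV(p,\cdot),\quad\rho=|c(p)|.$$
Taylor's formula gives $y'=v+w\,e(y)+\ell\phi'(\ell z)Bw+\tilde O(a^2)$. With $\theta_s(z,\xi)=\int_0^sw\,e(y)$, we obtain
$$y(s)=z+B(s)+\theta_s+\tilde O(\ell),\qquad|\theta_s|\lesssim a.\tag{4}$$
Fix a smooth $u$, and put $m(z)=\mathbb E\theta_1$ and $r(z)=u'(\ell z)m(z)$. By Lemma 1(c),
$$(P_{\varepsilon,e}-I)u=\varepsilon\mathcal Lu+\ell r+\tilde O(\ell a^2),\qquad\mathbb P\{\rho<t\}\le2t.\tag{5}$$
It remains to remove the term $\ell r$.

*Step 2: Regularity of $\theta$.* A *$\tau$-layer* is a subinterval $I\subset[0,1]$ on which the distance to the zeros of $v$ lies in $[\tau,2\tau]$. Suppose that two paths satisfy $|y-\tilde y|\le h$ and $|y'-v|,|\tilde y'-v|\le\omega$ on $I$. Then
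$$\Big|\int_Iw\,\big(e(y)-e(\tilde y)\big)\Big|\lesssim\frac a\rho\Big(\frac h\tau+\omega\Big).\tag{6}$$
Indeed, $\int_{\tilde y}^ye$ has modulus at most $ah$ and derivative $v(e(y)-e(\tilde y))+O(a\omega)$. Multiply this derivative by $w/v$, whose supremum and variation on $I$ are $\lesssim1/(\rho\tau)$, and integrate by parts.

We claim that, for $|z-\tilde z|\lesssim1$ and $\beta\in[-\frac12,1]$,
$$|\theta_s(z,\xi)-\theta_s(\tilde z,(1+\beta)\xi)|\lesssim a\sqrt{|\beta|+\frac{|z-\tilde z|+\ell}\rho}+\frac{a^2}\rho.\tag{7}$$
This is trivial if $\rho<a$. Otherwise, let $y,\tilde y$ be the two solutions, and put
$$h_0=|z-\tilde z|+\rho|\beta|+\ell,\qquad h=h_0+\sup|y-\tilde y|.$$
Estimate (6) applies with $\omega\lesssim a+h$, and the same integral is also $\lesssim a\tau$. Sum the smaller bound over dyadic layers with $\tau\ge a$. The remaining times contribute $\lesssim a^2$, so
$$\Big|\int_0^sw\,(e(y)-e(\tilde y))\Big|\lesssim a\sqrt{h/\rho}+a^2/\rho.$$
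Subtracting the two differential equations now gives $h\lesssim h_0+a\sqrt{h/\rho}+a^2/\rho$. Hence $h\lesssim h_0+a^2/\rho$, which proves (7).

Combining (7) with the bound $|\theta_s|\lesssim a$ and with (5), we get
$$|r(z)-r(\tilde z)|\lesssim a\sqrt{|z-\tilde z|+\ell}\qquad\text{for }|z-\tilde z|\lesssim1.\tag{8}$$

*Step 3: A shift estimate.* Suppose that $|F|\le F_0$ and $\operatorname{Lip}F\le F_0/\lambda$. Suppose also that $\vartheta$ oscillates by at most $\omega$ on subintervals of length at most $\lambda$ of an interval $J$. Then
$$\Big|\int_J\big[F(z+\vartheta(z))-F(z)\big]dz\Big|\le2F_0\big(\|\vartheta\|_\infty+\omega|J|/\lambda\big).\tag{9}$$
To see this, cut $J$ at multiples of $\lambda$ from its left end, and freeze $\vartheta$ at the left end of each piece. This costs $F_0\omega|J|/\lambda$. The shifted pieces have at most $|J|/\lambda$ gaps or overlaps, each of length at most $\omega$. The two ends of $J$ move by at most $\|\vartheta\|_\infty$.

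*Step 4: Averages of $r$.* Let $J=[z_1,z_2]$ have length at most one, and freeze $p$ at $\phi(\ell z_1)$. This preserves (4) and changes $\theta_s$ by $\tilde O(a\ell)$. We claim that
$$\Big|\int_J\theta_1\,dz-\int_J\int_0^1w\,e(z+B(s))\,ds\,dz\Big|\lesssim\min\{a,\ a\sqrt\ell/\rho\}.\tag{10}$$
We may assume $\rho\ge\sqrt\ell$. Times within $\sqrt\ell/\rho$ of a zero of $v$ contribute $\lesssim a\sqrt\ell/\rho$. Divide the remaining times into $O(\Lambda)$ layers with $\tau\ge\sqrt\ell/\rho$.

On a layer $I$ with left end $s_0$, put
$$\vartheta(z)=\theta_{s_0}(z,\xi),\qquad F(z)=\int_Iw\,e(z+B(s))\,ds.$$
By (6), with $h\lesssim a\tau+\ell$ and $\omega\lesssim a$,
$$\int_Iw\,e(y)=F(z+\vartheta(z))+\tilde O(a\sqrt\ell/\rho).$$
Moreover $|F|\lesssim a\tau$, and (6) gives $\operatorname{Lip}F\lesssim a/(\rho\tau)$. By (7), $\vartheta$ oscillates by $\lesssim a\tau$ on intervals of length $\lambda=\rho\tau^2$. So (9) removes the shift $\vartheta$ at a cost $\lesssim a^2/\rho$. This proves (10).

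Since $\mathbb Ew=0$, the double integral in (10) has mean $\Phi_p(z_2)-\Phi_p(z_1)$, where
$$\Phi_p(z)=\mathbb E\int_0^1w(s)\int_z^{z+B(s)}e(y)\,dy\,ds,\qquad|\Phi_p|+|\partial_p\Phi_p|\lesssim a.$$
Taking expectations in (10), we find that $\int_Jr$ equals the increment of $u'(\ell z)\Phi_{\phi(\ell z)}(z)$ over $J$, up to $\tilde O(a\sqrt\ell)$. These increments telescope. Thus, for every interval $J$,
$$\Big|\int_Jr\Big|\lesssim a+a\sqrt\ell\,|J|.\tag{11}$$

*Step 5: The corrector.* Let $G$ be convolution with the standard Gaussian density. Integration by parts and (11) give, for $j\ge1$,
$$\|G^jr\|_\infty+\sqrt j\,\|(G^jr)'\|_\infty\lesssim a/\sqrt j+a\sqrt\ell.$$
Put $\chi=\sum_{0\le j<1/\ell}G^jr$. Then
$$(G-I)\chi=-r+\tilde O(a\sqrt\ell),\qquad\ell\|\chi\|_\infty\lesssim a\sqrt\ell.$$
The terms with $j\ge1$ have total Lipschitz constant $\lesssim a$, so $\chi$ also satisfies (8).

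We next show that
$$|\mathbb E\chi(y(1))-G\chi(z)|\lesssim a\sqrt\ell.\tag{12}$$
Write $Z=B(1)$. By (4) and (8), we may replace $y(1)$ by $z+Z+\theta_1$. Mollification at dyadic scales splits $\chi$ into three kinds of terms:

- a function with Lipschitz constant $\lesssim a$;
- a remainder of size $\lesssim a\sqrt\ell$;
- $O(\Lambda)$ functions $F_\lambda$, with $\ell\le\lambda\le1$, such that $|F_\lambda|\lesssim a\sqrt\lambda$ and $|F_\lambda'|\lesssim a/\sqrt\lambda$.

The first two kinds contribute $\lesssim a\sqrt\ell$ to (12). For each $F_\lambda$, the event $|Z|<a$ contributes $\lesssim a^2$.

On the complementary event, condition on the polar angle $\psi$ of $\xi$, so that $Z=|\xi|\cos(\psi+p)$. Regard $\theta_1$ as a function of $Z$. On a dyadic block $\zeta\le|Z|\le2\zeta$ we have $\rho\ge\zeta/\sqrt2$. By (7), $\theta_1$ oscillates by $\lesssim a\sqrt\lambda/\zeta$ on intervals of length $\lambda$. Hence (9) bounds the integral of $F_\lambda(z+Z+\theta_1)-F_\lambda(z+Z)$ over any subinterval of the block by $\tilde O(a^2)$.

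The conditional density of $Z$ has supremum and variation $O(1/|\cos(\psi+p)|)$. Only angles with $|\cos(\psi+p)|\ge a/\Lambda$ occur. Integrating by parts against this density, summing over the $O(\Lambda)$ blocks, and averaging over $\psi$ gives $\tilde O(a^2)$. This proves (12).

Finally, take $u_{\varepsilon,e}(x)=u(x)+\ell\chi(x/\ell)$. By (5) and (12),
$$\varepsilon^{-1}(P_{\varepsilon,e}-I)u_{\varepsilon,e}=\mathcal Lu+\tilde O(a/\sqrt\ell).$$
The remainder tends to zero if $k_0$ is large enough, and Lemma 2 applies. $\blacksquare$

**Proof of Lemma 3:** By reflection we may assume $g>0>b$. If the lemma fails, take counterexamples with $\varrho'\to0$. After integer translations, a subsequence of the parameters converges, and the paths converge uniformly to a Lipschitz path $z$. By the properties listed after (2), it suffices to prove
$$T(q_-)\le q(S)\le T(q_-+0),\qquad q_-:=q(-S).$$

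For the limit path, $q$ is nonincreasing, and $z'=-g\sigma$ away from the walls. Near a wall of height $h$, we have $-g\sigma-|b|h\le z'\le-g\sigma$. Since $z'=0$ almost everywhere on a level set, almost all time spent on that wall lies in
$$I_h=[-|b|h/g,\,0].$$
Thus $z$ is nondecreasing before time $0$ and moves freely afterwards. In particular, $q(S)=z(0)$.

For the upper bound, let $z_0>q_--Hh^2$ be a wall of height $h$. At the left end of $I_h$ we have $z\le q_--Hh^2<z_0$. After that time, condition 1 makes the velocity of the approximating paths negative on this wall, so they cannot cross it upward. Hence $q(S)\le z_0$. Since also $q(S)\le q_-$, the upper bound follows.

For the lower bound, suppose first that $z$ never meets a wall during the corresponding interval $I_h$. Then $q(S)=q_-$. Otherwise, the motion is free until the first such meeting. That wall satisfies $z_0\ge q_--Hh^2$, so $q(S)\ge z_0\ge T(q_-)$. $\blacksquare$

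**Proof of Lemma 4:** Let $K_d(H)=\int_0^1(q-T_{H,d}(q))\,dq$, which is continuous in $H$. The stated identity holds with $\Gamma=K_{-1/3}-K_{1/3}$, and $\Gamma\le1$ because $H-1\le K_d\le H$.

For $t>0$, the set $\{q:q-T_{H,d}(q)>t\}$ is, up to endpoints and a translation, the following union of arcs in $\mathbb R/\mathbb Z$:
$$(0,\,H-t)\cup(d,\,d+H/4-t).$$
Its measure can depend on $d$ only if $H/4>t>H-1$. In that case $3H/8<1/2$, and the centers of the arcs differ by $d-3H/8$. Their circular distance is at least as large for $d=-\frac13$ as for $d=\frac13$. The measure of the union is nondecreasing in that distance, so integration over $t$ gives $\Gamma\ge0$.

For $H=\frac12$, the short arc lies inside the long one when $d=\frac13$, and is disjoint from it when $d=-\frac13$. Therefore $\Gamma(\frac12)=\int_0^{1/8}(\frac18-t)\,dt=\frac1{128}$. $\blacksquare$

**Proof of Proposition 2:** We again use $y=x/\ell$, and we put $a=C\varepsilon^{\alpha_n}$. For small $\varepsilon$ we have $\ell=O(a)$, with a constant depending only on $C_0$ and $\kappa$.

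*Step 1: The walls.* For $n\ge2$, let $\tau\in(0,1)$ and $D\ge1$ be constants to be chosen, and set $N=\lfloor\tau/(Da)\rfloor$. For $1\le k\le n$ and $0\le j<N$, define
$$z_{kj}(y)=a^{-2}\big(y^k+jDa\,y^{k+1}\big)-o_{kj},$$
where coordinate indices are taken modulo $n$ and the offsets $o_{kj}$ are chosen in Step 5. For $n=1$, set $N=1$ and $z_{10}=y/a^2$. After decreasing $a$ and adjusting $D$ by factors $1+o(1)$, these functions are well defined modulo one on the torus.

The walls of family $(k,j)$ are the level sets of $z_{kj}$ in pattern $-\frac13$ where $\sin x^k\ge0$, and in pattern $\frac13$ where $\sin x^k\le0$. For $h\in\{1,\frac12\}$, let $\chi_h$ be a smooth cutoff with values in $[0,1]$ that equals one on all walls of height $h$ and vanishes beyond $y$-distance $a^{10}$ from them. Define
$$e_\varepsilon=a\big[1-(1-\chi_1)(1-\tfrac12\chi_{1/2})\big].$$

*Step 2: A uniform bound.* Start at $x\in Q$, and put $p=\phi(x)$ and $V=(V_1,\dots,V_n)$. Let $y$ and $\bar y$ solve (1) with and without the error, for the same $\xi$, and put $\theta=y-\bar y$. For bounded $\xi$,
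$$\theta'=\big(\partial_pV(p,s)+O(a)\big)e_\varepsilon(y)+O(\ell|\theta|).\tag{13}$$

Let $c_{kj}=c_k+jDa\,c_{k+1}$. For all $\xi$, the normal velocity $a^2\frac{d}{ds}z_{kj}(y)$ differs from $c_{kj}\cdot U'$ by at most $\omega=Ka|\xi|(1+|\xi|)$. Call $\{s:|c_{kj}\cdot U'(s)|\le2\omega\}$ the *window* of the family. By Lemma 1(a), its length is $O(\omega/|c_{kj}|)$.

The complement of the window consists of boundedly many intervals. On each of them, the path crosses the family monotonically with speed at least $\omega$, and meets $O(1+|\xi|/a^2)$ walls. The time spent within $a^{10}$ of these walls outside the window is therefore
$$O\big(a^7(1+1/|\xi|)\big).\tag{14}$$
Gronwall's inequality now gives
$$\frac{\sup_s|\theta(s)|}{Na^2}\le K(1+|\xi|)^3\exp(K\ell|\xi|)\,\frac1N\sum_{k,j}\big(1+|c_{kj}|^{-1}\big).\tag{15}$$
By Lemma 1(d) and independence, $|c_{kj}|^{-1}$ is bounded in $L^{7/4}$. Hence the right-hand side of (15) is bounded in $L^{3/2}$, uniformly in $x\in Q$, $\varepsilon$, $\tau$, $D$, and the offsets.

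*Step 3: The predicted displacement.* Define
$$\Theta=\sum_k\sum_{s_*}M(b,g,d)\,\frac{\partial_pV(p,s_*)}b.$$
Here $s_*$ runs over the two zeros of $V_k$, and $(b,g)$ is the corresponding pair from Lemma 1(b). The pattern $d$ is the one in force at the level $y^k=x^k/\ell+B_k(s_*)$. Since $|M|\le H$, we have $|\Theta|\le K|\xi|^2\sum_k|c_k|^{-1}$, which is bounded in $L^{3/2}$.

In the component $\Theta^i$, the terms with $k\ne i$ are odd in $\xi_i$ and have mean zero. For the terms with $k=i$, pair $\xi_i$ with $-\xi_i$ and use Lemma 4. When $|\sin x^i|$ is bounded below, this gives
$$\operatorname{sgn}(\sin x^i)\,\mathbb E\Theta^i=-\tfrac12\,\mathbb E\sum_{s_*}\Gamma(H)+o(1)\le-\gamma_1+o(1).\tag{16}$$
Here $\gamma_1>0$ is uniform on $Q$. Indeed, the expectation is continuous in $p$. It is positive because $H$ is homogeneous of degree one in $\xi_i$, and so is near $\frac12$ with positive probability.

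It suffices to show that, uniformly over $x\in Q$ with $|\sin x^i|$ bounded below,
$$\operatorname{sgn}(\sin x^i)\,\frac{\mathbb E\theta^i(1)}{Na^2}\le-\frac{\gamma_1}2+o(1).\tag{17}$$
To deduce (3), note that Taylor's formula and the proof of Proposition 1 give, at every $x$,
$$(P_{\varepsilon,e_\varepsilon}-I)u=\varepsilon\mathcal Lu+\ell\sum_i\partial_iu\;\mathbb E\theta^i(1)+o(\varepsilon).$$
The ratio $\ell Na^2/\varepsilon$ tends to $C^2/\sqrt\kappa$ if $n=1$, and to $C\tau/(D\sqrt\kappa)$ if $n\ge2$. Where $\sin x^i$ is small, so is $\partial_iu$, and (15) applies. Thus (17) implies (3).

*Step 4: The circle.* By compactness, it suffices to consider starting points $x_\varepsilon\to x\in Q$ with $\sin x\ne0$. For almost every $\xi$, the path $\bar y$ has two turning points. Divided by $a^2$, their positions are
$$q_l=a^{-2}\Big(x_\varepsilon/\ell+B(s_l)+\ell\phi'(x_\varepsilon)\int_0^{s_l}B\,\partial_pV\,ds\Big)+o(1),\qquad l=1,2.$$
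The ratio $\ell/a^2$ converges, and $B(s_l)$ is linear along each ray in $\xi$. Apply the Riemann–Lebesgue lemma along rays to each nontrivial character of $(q_1,q_2)$. By Lemma 1(d), this pair becomes uniform modulo one and independent of $\xi$.

Near each turning time, rescale time by $a$ and put $E=e_\varepsilon/a$. By (13), Lemma 3 applies. The first reversal changes $\theta/a^2$ by $T(q_1)-q_1+o(1)$, except near the discontinuities of $T$. The second acts in the same way at the phase $q_2+\theta/a^2$, which is again asymptotically uniform and independent of $\xi$. By (13) and (14), the remaining times contribute $o(a^2)$.

Uniform integrability now gives $\mathbb E\theta(1)/a^2-\mathbb E\Theta\to0$. With (16), this proves (17).

*Step 5: Dimension $n\ge2$.* Call $\xi$ *regular* at $x$ if the following hold:

- $|\xi|\le R$, and all entries of $\xi$ have modulus at least $1/R$;
- the zeros of $V_1,\dots,V_n$ are at distance at least $1/R$ from each other and from $0$ and $1$;
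- each level $x^k/\ell+B_k(s_*)$ is at distance at least $1/R$ from $(\pi/\ell)\mathbb Z$.

For large $R$, irregular samples have small probability, uniformly in $x\in Q$ and small $\varepsilon$. This follows from independence, Lemma 1(d), and compactness of $\phi(Q)$. For the last condition, note that $B_k(s_*)$ is almost surely nonzero and is linear along rays.

Fix $R$ so that irregular samples contribute at most $\gamma_1/4$ to the mean of $|\theta(1)|/(Na^2)+|\Theta|$. From now on, $\xi$ is regular and $\tau$ is small. Constants may depend on $R$ and $C_0$, but not on $\tau$, $D$, or $C$. In particular, (15) gives $\theta=O(Na^2)$.

Fix a zero $s_*$ of $V_k$. Since $|V_{k+1}(p,s_*)|$ is bounded below, the zeros of $c_{kj}\cdot U'$ near $s_*$ move monotonically with $j$, with spacing comparable to $Da$. All of them lie within $O(\tau)$ of $s_*$. Within $O(a)$ of the $j$th zero, $z_{kj}(\bar y)$ has a turning time $s_j$. Write $q_j=z_{kj}(\bar y(s_j))$.

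Choose $S$ large enough for Lemma 3, and so that the intervals $I_j=[s_j-Sa,s_j+Sa]$ cover the windows. Then choose $D$ so large that all these intervals, for all $k$ and $s_*$, are disjoint.

On $I_j$, put $\sigma=(s-s_j)/a$, $z=z_{kj}(y)$, and $E=e_\varepsilon/a$. By (13),
$$dz/d\sigma=-g_j\sigma+b_jE+o(1),\qquad(b_j,g_j)=(b,g)+O(\tau).$$
Only one pattern is met during these intervals, by regularity. Condition 1 of Lemma 3 holds by construction, even where walls intersect. Condition 2 follows from (14), because all other families are outside their windows.

The apex of $z$ is $q_j+\zeta+o(1)$, where
$$\zeta=a^{-2}\big(\theta^k+jDa\,\theta^{k+1}\big).$$
Between consecutive intervals, $\theta$ changes by $o(a^2)$. Changing $j$ by one in the definition of $\zeta$ changes it by $O(DaN)=O(\tau)$. Lemma 3 therefore shows that each family updates $\zeta$ according to
$$T(q_j+\zeta-\varrho)-q_j-\varrho\ \le\ \zeta_{\rm new}\ \le\ T(q_j+\zeta+\varrho)-q_j+\varrho.\tag{18}$$
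Here $\varrho=K\tau$, and $T$ is the map (2) for $(b,g,d)$. After increasing $K$, (18) remains true if $H$ and the $q_j$ are replaced by approximations with error at most $\tau$.

We now choose the offsets independently and uniformly in $[0,1]$. The numbers $H$ and $q_j+o_{kj}$ do not depend on the offsets. They are locally Lipschitz in $(x,\xi)$, with constants polynomial in $1/\varepsilon$. Hence a deterministic list of polynomially many data sets approximates them within $\tau$, for all $x\in Q$ and all regular $\xi$. Each data set also records $k$, the pattern, the sign of $g$, and the order in which the families are met.

For one data set, iterate the right-hand side of (18), starting from $\zeta=0$. Each new offset makes $q_j+\zeta$ uniform modulo one, independently of the past. The increments are therefore independent, have mean $M(b,g,d)+2\varrho$, and lie in an interval of length one. The same holds for the left-hand side, with mean $M(b,g,d)-2\varrho$.

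Since $N$ is of order $\varepsilon^{-1/2}$, Hoeffding's inequality and a union bound provide offsets for which all these averages are within $\varrho$ of their means. Fix such offsets.

Because $T$ is nondecreasing and commutes with integer translations, the two iterations bound the true change of $\zeta$ up to an additive error of one, whatever its initial value. Over the $N$ intervals near $s_*$, the change of $\theta^k$ is consequently
$$Na^2\big(M(b,g,d)+O(\tau)+o(1)\big).$$
During these intervals $\partial_pV=\partial_pV(p,s_*)+O(\tau)$, so (13) determines the changes of the other components. Summing over $k$ and $s_*$ gives
$$\theta(1)/(Na^2)=\Theta+O(\tau)+o(1),$$
uniformly in $x\in Q$ and regular $\xi$. Choose $\tau$ so that the term $O(\tau)$ is at most $\gamma_1/4$. Then (16) yields (17). $\blacksquare$

**Proof of Theorem 2:** Since $\phi$ is nonconstant, $\sin2\phi\ne0$ on some small closed ball $Q$, which we center at the origin. Let $u$ be a smooth, nonconstant, nondecreasing function of $|x|$ on $Q$ that is constant off $Q$.

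Suppose that $\eta$ is tolerated and that $\eta(\varepsilon)\ge C\varepsilon^{\alpha_n}$ along a sequence $\varepsilon\to0$, for some $C>0$. Take the errors of Proposition 2, with invariant measures $\nu_\varepsilon$. Tolerance implies $\nu_\varepsilon\to\mu_\kappa$ weakly along this sequence. Integrating (3) against $\nu_\varepsilon$ and passing to the limit gives
$$0\le\mu_\kappa(\mathcal Lu)-\gamma C\sum_i\mu_\kappa(|\partial_iu|).$$
This is false, because $\mu_\kappa(\mathcal Lu)=0$. The converse for $n\ge2$ is Proposition 1. $\blacksquare$

**Proof of Theorem 3:** Translate $x^\circ$ to the origin, and apply Proposition 2 with $Q=\mathbb T^n$ and $C_0=1$. Assume $\delta<1$ and put $\delta'=\delta/n$.

Choose an even smooth function $f$ on the circle with $f'>0$ on $(0,\pi)$ and $f''(\pi)=-1$. We can make $f'$ and $f''$ so small on $[-\delta',\delta']$ that $u(x)=f(x^i)$ satisfies $\mathcal Lu\le\delta'/(8\kappa)$ whenever $|x^i|\le\delta'$.

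Near $x^i=\pi$ we have $\mathcal Lu\le-1/(4\kappa)$. On the rest of $\{|x^i|>\delta'\}$, the quantity $|f'|$ is bounded below. Hence, for large $C$,
$$\mathcal Lu-\gamma C|\partial_iu|\le-\frac1{4\kappa}\qquad\text{on }\{|x^i|>\delta'\}.$$
Integrating (3) against any invariant probability measure $\nu$ gives $\nu\{|x^i|>\delta'\}\le\delta'/2+o(1)$. Summing over $i$ completes the proof. $\blacksquare$

## VII. EXAMPLE

Consider
$$\phi(x)=\frac\pi4-\frac1{2n}\sum_{i=1}^n\cos x^i.$$
This Morse function takes values in $(0,\pi/2)$, and its only local minimizer is the origin. Fix $\kappa$ so large that $\mu_\kappa$ gives mass greater than $0.99$ to the ball of radius $0.01$ about the origin.

For $n\ge2$, Theorem 3 provides errors of size $C\varepsilon^{1/2}$ under which every invariant measure gives mass at least $0.99$ to the ball of the same radius about the global maximizer $(\pi,\dots,\pi)$. For $n=1$, Theorem 1 shows that all smooth errors of this size, and even of size $\varepsilon^{1/3}$, leave the limit unchanged. There the maximizer can be imposed by errors of size $C\varepsilon^{1/4}$.

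## VIII. CONCLUSIONS

The infinite-horizon guarantee of [1] does not inherit the robustness of its Gibbs limit. On flat tori with a nonconstant objective, the tolerated size of a static error has exponent $1/4$ in dimension one and exponent $1/2$ in all higher dimensions. The errors that attain these bounds depend on $\varepsilon$ and have very large derivatives.

Two questions remain open. One is whether the logarithmic factor on the circle is needed. The other is whether the bound of Proposition 1 is sharp for every spanning frame in dimension at least two, including the rotation frame on the sphere used in [1].
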